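# Detection without Association: The Price of Lossless Median Smoothing

Claude

*Autonomous unpublished manuscript*

## Abstract

Median smoothing certifies an object detector only after the boxes from different noise samples have been associated with one another, and a poor association forfeits certificates. We ask whether one smoothed detector can certify everything that is stable under *any* association, and how many boxes it must output to do so. If the base detector outputs at most $n$ boxes, we prove that $O(n\sqrt{\log n})$ boxes always suffice and that $\Omega(n\sqrt{\log n/\log\log n})$ can be necessary. Hence no reduction from detection to regression with linear output size is lossless, whether designed or learned. Our upper bound edits at most one coordinate of each detection it uses. Without editing, the answer is $\Theta(n\log n)$.

## 1 Introduction

Randomized smoothing makes a model provably robust by aggregating its predictions on noisy copies of the input [5]. Chiang et al. [3] brought this approach to object detection. They place the detected boxes into slots by sorting and binning, and take a coordinate-wise median in each slot. For a single box, the median has a strong property: it lies in every product of intervals that contains the box more than half of the time.

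With several boxes, this property is lost. Suppose three objects $A,B,C$ share a bin and are sorted in that order, and that noise hides one of them uniformly at random. Each is detected with probability $2/3$, but the two slots return $A$ and $C$. Chiang et al. suggest learning a better reduction. This raises a more basic question: *how many boxes must a smoothed detector output if it is to lose nothing, compared with any way of associating boxes across samples?* The number matters because it is the denominator of certified precision.

In this paper, we answer the question up to a factor of $\sqrt{\log\log n}$: the overhead per base detection is about $\sqrt{\log n}$. The problem is a one-to-one version of the weak $\varepsilon$-net problem for boxes in $\mathbb R^4$, which to our knowledge has not been studied. Its answer lies strictly between the classical overheads, $O(\log\log n)$ for weak nets and $\Theta(\log n)$ for strong nets.

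## 2 Background

We review the closest work and state the tools we use.

**Smoothing beyond classification.** Median smoothing [3] certifies real outputs through percentiles. Center smoothing [10] handles outputs in a metric space and bounds the displacement of the output as a whole. Clustered smoothing [8] treats multimodal predictions, with guarantees relative to a chosen partition. None of these competes with all associations at once.

**Nets for boxes.** An $\varepsilon$-net meets every axis-parallel box that contains an $\varepsilon$ fraction of a point set. It is *strong* if it is chosen from the set, and *weak* if it may use arbitrary points. Ezra [7], building on [1], constructed weak nets of size $O(\varepsilon^{-1}\log\log\varepsilon^{-1})$ in every fixed dimension. Pach and Tardos [11, Theorem 2] showed that strong nets in $\mathbb R^4$ can need $\Omega(\varepsilon^{-1}\log\varepsilon^{-1})$ points. They encode planar rectangles as points of $\mathbb R^4$, a device that also gives VC-dimension lower bounds for unions [6]. Recent work on piercing boxes [14, 16] concerns a different regime, in which one point may serve many boxes.

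We borrow the tree decompositions of [1, 7], the rectangle encoding of [11], and the Riesz products of Halász [9]. Our Lemma 3 is a list-decoding property of a code in the prefix metric of Rosenbloom and Tsfasman [12].

**Tools.** Logarithms are to base 2, $G\sim N(0,\sigma^2I)$, and $\Phi$ is the standard Gaussian CDF. We use Hall's theorem and three further facts.

- **(F1)** For measurable $A$, we have $\mathbb P[x+\delta+G\in A]\ge\Phi\big(\Phi^{-1}(\mathbb P[x+G\in A])-\|\delta\|_2/\sigma\big)$ [5, 13].
- **(F2)** Unions of $m$ boxes in $\mathbb R^4$ have VC dimension $O(m\log 2m)$ [2]. So, for any probability measure, some sample of size $O(m\log 2m)$ estimates the measure of every such union to within $1/8$ [15].
- **(F3)** Orthants cut $O(Mj^2)$ nonempty subsets of size at most $j$ from a list of $M$ points in $\mathbb R^3$. This is the bound of [4] for half-spaces, which transfers to orthants by [11, Lemma 2.3].

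## 3 Lossless Detection Certificates

**Detection interface.** A base detector $F$ is a measurable map from images to lists of at most $n$ bounding boxes of one class. We identify a bounding box with its four coordinates. A *window* is a product of four compact intervals. Lists may contain repetitions, and entries are counted with multiplicity. A list *matches* windows $Q_1,\dots,Q_m$ if it has distinct entries $w_i\in Q_i$. As in the computation of recall, one prediction cannot account for two objects.

The ordering of a box's corners plays no role. Our hard examples can be translated to respect it, and invalid outputs can be dropped whenever the windows consist of valid boxes.

**Associations.** An *association* measurably assigns to each image $z$ and each index $i\le m$ either nothing or an entry $\pi_i(z)$ of $F(z)$. No entry is used twice. Every sorting and binning scheme is an association, and so is an oracle that knows the ground truth.

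**Definition 1.** Windows $Q_1,\dots,Q_m$ are *$p$-stable at $x$* if some association satisfies
$$\mathbb P[\pi_i(x+G)\in Q_i]>p\qquad\text{for all }i.$$
A map $H$ from images to lists is a *lossless smoothing* of $F$ if, for all $x$, all $\epsilon\ge0$ and all $\|\delta\|_2\le\epsilon$, the list $H(x+\delta)$ matches every family that is $\Phi(\epsilon/\sigma)$-stable at $x$.

Given the right association, median smoothing provides this guarantee for one family. A lossless smoothing provides it for all families at once. For $n=1$, the coordinate-wise median is lossless.

The certificate in [3] tests the eight faces of a window separately, whereas stability tests them jointly. The joint test demands less of $H$. Our lower bound therefore covers both versions, while our upper bound concerns the joint one.

**Main result.** Let $B(n)$ be the least number such that every base detector with at most $n$ boxes has a lossless smoothing with at most $B(n)$ boxes.

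**Theorem 1.** *There are constants $c,C>0$ such that, for all large $n$,*
$$c\,n\sqrt{\frac{\log n}{\log\log n}}\ \le\ B(n)\ \le\ C\,n\sqrt{\log n}.$$
*For each fixed $p<1$, the lower bound holds, with $c$ depending on $p$, even if $H$ need only match the $p$-stable families at one unperturbed image.*

The next two sections prove the two bounds.

## 4 Lossless Smoothing with Few Boxes

By (F1), a family that is $\Phi(\epsilon/\sigma)$-stable at $x$ is $\frac12$-stable at $x+\delta$. It therefore suffices to match the $\frac12$-stable families at each image.

Fix $x$, and let $\mu(A)$ be the expected number of entries of $F(x+G)$ in $A$. The total mass satisfies $\|\mu\|\le n$. Any $k$ windows of a $\frac12$-stable family have a union of mass greater than $k/2$. By Hall's theorem, we only need a list $W$ such that
$$|W\cap U|\ge k\quad\text{whenever $U$ is a union of $k$ windows and }\mu(U)>k/2.\tag{1}$$

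**Large unions.** We first treat unions that carry a constant fraction of the mass.

**Lemma 1.** *For every finite nonzero measure $\nu$ on $\mathbb R^4$ and every integer $m\ge1$, there is a list of $O(m\sqrt{\log 2m})$ points with more than $m$ entries in every union $U$ of at most $m$ windows that satisfies $\nu(U)\ge\|\nu\|/4$.*

The list combines two samples. One has size $O(tm)$ and is used unchanged. The other has size $O(m)$, and its fourth coordinate is rounded at $O((\log m)/t)$ scales. The two costs balance at $t\approx\sqrt{\log m}$; see Appendix A.

**All unions.** We now peel off the part of the measure that Lemma 1 leaves unserved.

*Proof of the upper bound.* Put $\kappa_j=2^{-j-2}$ and $m_j=\lfloor4n2^{-j}\rfloor$. Starting from $\mu_0=\mu$, we construct measures with $\|\mu_j\|\le n4^{-j}$.

Let $W_j$ be the list given by Lemma 1 for $\mu_j$ and $m_j$. If either is zero, let $W_j$ be empty. Choose a union $U_j$ of $k_j\ge0$ windows, repetitions allowed, with $k_j$ as large as possible subject to
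$$\mu_j(U_j)\ge\kappa_jk_j,\qquad |W_j\cap U_j|\le k_j.$$
The first condition gives $k_j\le m_j$. The second then gives $\mu_j(U_j)\le\|\mu_j\|/4$. Let $\mu_{j+1}$ be the restriction of $\mu_j$ to $U_j$.

Let $W$ be the concatenation of the lists $W_j$. Since $\sum m_j\le8n$, it has length $O(n\sqrt{\log n})$.

Take $U$ as in (1). We have $\mu(U)=\sum_j\mu_j(U\setminus U_j)$ and $\sum_j\kappa_j=1/2$. Hence $\mu_j(U\setminus U_j)\ge\kappa_jk$ for some $j$. If $|W_j\cap U|\le k$, then $U\cup U_j$ contradicts the maximality of $k_j$. This proves (1). ∎

**Editing is necessary.** Suppose that $H$ may output only boxes that $F$ itself produces. The sample in (F2) can replace Lemma 1, and the same proof gives $O(n\log n)$ boxes.

This is optimal. Let $F(x+G)$ consist of $n$ independent uniform points of the Pach–Tardos set for $\varepsilon=1/n$. A window holding a $1/n$ fraction of that set is hit with probability at least $1-1/e>1/2$. So $H(x)$ must be a strong net, and has size $\Omega(n\log n)$.

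## 5 Building a Hard Detector

The preceding example does not constrain a smoother that invents boxes. To do so, we construct a set in which every point belongs to about $K^2$ small groups, each containing a hard rectangle configuration. An invented box will be able to cheat in only $O(K)$ groups. Because matching is one-to-one, a cheating box is worth only about $K$ honest ones, so cheating gains at most a constant factor.

Throughout, $K$ is a large multiple of $4096$, and
$$r=K/4096,\qquad N=8^{K-2},\qquad \alpha_i=8^{-i},\qquad\beta_i=8^{i-K-1}\quad(i\in[K]).$$
Fix a prime $q$ with $3N\le q\le6N$.

**The rectangle configuration.** We need a version of the Pach–Tardos example that is built from translates of $K$ shapes.

**Lemma 2.** *Let $z$ be an integer, and let $\xi_y$ be the fractional part of $(z+y)\sqrt2$. Consider the $KN$ rectangles*
$$R_{y,i}=[\xi_y,\ \xi_y+2\alpha_i]\times[y/N,\ y/N+2\beta_i],\qquad 0\le y<N,\quad i\in[K].$$
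*If at most half of them are marked, then some point lies in at least $r$ unmarked rectangles and in no marked one.*

The proof is in Appendix B.

**A code with three readings.** Given a linear map $T:\mathbb F_q^K\to\mathbb F_q^K$, the *readings* of $v\in\mathbb F_q^K$ are
$$v^X=(v_1,\dots,v_K),\qquad v^Y=(v_K,\dots,v_1),\qquad v^Z=Tv.$$
A *site* is a triple $s=(s_X,s_Y,s_Z)\in[K]^3$. Let $w=(w^X,w^Y,w^Z)$ be any three strings in $\mathbb F_q^K$. We say that $w$ *reaches* $s$ if there is a vector $v$ such that $v^D$ agrees with $w^D$ at all positions before $s_D$, for each $D\in\{X,Y,Z\}$. It *passes* $s$ if some such $v$ also agrees at the three positions $s_D$.

**Lemma 3.** *There are a map $T$ and a set $S$ of at least $K^2/25$ sites, all with coordinate sum $K+3$, with the following properties.*

*(a) For each $s\in S$, the vectors whose three readings vanish before $s$ are the multiples of one vector $e_s$. Its three readings at $s$ all equal $1$.*

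*(b) Every triple $w$ reaches, without passing, at most $91K$ sites of $S$.*

The proof is in Appendix C. The lemma lets $\Omega(K^2)$ sites share only $K$ digits, which is the source of the square root.

**The point set.** The points of $P$ are indexed by pairs $(v,\iota)\in\mathbb F_q^K\times[K]^S$. We call $\iota_s$ the *shape* at $s$. Coordinates $c=1,2,3,4$ use the readings $X,X,Y,Z$, respectively, and we write $v^c$ and $s_c$ accordingly. Identify $\mathbb F_q$ with $\{0,\dots,q-1\}$, write $\{\cdot\}$ for the fractional part, and set
$$\phi_1(z)=\phi_2(z)=\{z\sqrt2\},\qquad\phi_3(z)=\phi_4(z)=z/N,$$
$$o_1=o_3=0,\qquad o_2(i)=2\alpha_i,\qquad o_4(i)=2\beta_i.$$

Each point has four *words* of $K$ letters. Letter $h$ of word $c$ is the pair
$$\Big(\ \phi_c(v^c_h)+\sum_{s:\,s_c=h}o_c(\iota_s),\quad(\iota_s)_{s:\,s_c=h}\ \Big).$$
We call its first component its *number*. The letter determines, and is determined by, the digit $v^c_h$ and the shapes it lists.

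Order letters by their numbers, breaking ties in a fixed way, and order words lexicographically. Coordinate $c$ of a point is the rank of its word $c$. Word 1 determines $(v,\iota)$, so
$$|P|=q^KK^{|S|}\le K^{2K^2}.$$

**Fibers.** A *fiber at $s$* is obtained from a point by adding any multiple $\tau e_s$ to $v$ and changing $\iota_s$ arbitrarily. The fibers at $s$ partition $P$ into sets of size $qK$.

For each $c$, the points of a fiber share the first $s_c-1$ letters of word $c$. These four prefixes form the fiber's *stem*. The stem determines the fiber. Indeed, every other site $s'$ has $s'_c<s_c$ for some $c$, because all sites have the same sum. So the stem lists $\iota_{s'}$. It also determines $v$ up to a multiple of $e_s$, by Lemma 3(a).

Within a fiber, the three digits at $s$ each increase by $\tau$ modulo $q$. Their wrap-arounds cut $\mathbb F_q$ into at most three arcs, so there are $N$ consecutive values of $\tau$ over which none wraps. Index these values by $y=0,\dots,N-1$, and put $i=\iota_s$. After subtracting constants that depend only on the fiber, the four numbers at positions $s_c$ are
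$$(\xi_y,\quad \xi_y+2\alpha_i,\quad y/N,\quad y/N+2\beta_i).\tag{2}$$
These $KN$ points thus represent the rectangles of Lemma 2. Every other point of the fiber has its third number outside $[0,(N-1)/N]$.

**Honest and dishonest outputs.** Round each coordinate of an output box to the nearest rank. This preserves membership in the bounding window of every subset of $P$. An output is then a quadruple of words, possibly taken from four different points.

An output *enters* a fiber at $s$ if its words begin with the stem. It enters *honestly* if some point of the fiber agrees with it through position $s_c$ of word $c$, for all four $c$. We then say that it *imitates* that point.

**Lemma 4.** *An output enters at most one fiber at each site. In total, it enters at most $98K$ fibers dishonestly.*

Lemma 3(b) controls inconsistent digits, and an antichain argument controls inconsistent shapes; see Appendix D.

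**Lemma 5.** *Suppose a list $W$ matches the bounding windows of every family of disjoint $r$-element subsets of $P$. Then $|W|\ge|P|/15000$.*

*Proof.* We claim that each fiber is entered honestly by more than $KN/4$ entries, or dishonestly by at least $N$ entries.

Suppose the first alternative fails. Mark the rectangles whose points are imitated. Apply Lemma 2 to obtain $r$ unmarked rectangles with a common point outside all marked ones, and mark these too. We can do this $N$ times, since $KN/4+Nr\le KN/2$. This gives $N$ disjoint $r$-element subsets of the fiber.

Consider one of these subsets, with common point $(\xi,\eta)$, and an entry of $W$ in its bounding window. Each word of the entry lies lexicographically between two words from the subset. So the entry has the fiber's stem, and each of its four numbers at $s$ lies between numbers from the subset. In the normalization (2), these numbers satisfy
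$$u_1\le\xi\le u_2,\qquad u_3\le\eta\le u_4,\qquad0\le u_3\le(N-1)/N.$$
If the entry were honest, it would imitate a point whose rectangle contains $(\xi,\eta)$. That rectangle was marked at the start, a contradiction. Matching the $N$ windows therefore takes $N$ dishonest entries, which proves the claim.

Now sum over all fibers and apply Lemma 4:
$$\frac{|S||P|}{qK}\le|W|\left(\frac{4|S|}{KN}+\frac{98K}{N}\right).$$
Since $q\le6N$ and $|S|\ge K^2/25$, we get $|P|\le6(4+2450)|W|$. ∎

*Proof of the lower bound.* Fix $p<1$ and put $\Lambda=1+\ln\frac1{1-p}$. Let $K$ be the largest multiple of $4096$ with $K^{2K^2}\le n$. Then $K=\Omega(\sqrt{\log n/\log\log n})$ and $|P|\le n$.

Take $u=\lfloor nr/(\Lambda|P|)\rfloor$ translates of $P$ with disjoint bounding windows. For large $n$ we have $r\ge\Lambda$, and hence $u\ge nr/(2\Lambda|P|)$. Choose $F$ so that $F(0+G)$ consists of $n$ independent uniform points of their union. This is possible because $G$ has no atoms.

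Each $r$-element subset is hit with probability at least $1-e^{-\Lambda}>p$. Given disjoint subsets, associate to each the first detection that falls in it. This shows that their bounding windows are $p$-stable at $0$. Applying Lemma 5 to every translate gives
$$|H(0)|\ge\frac{u|P|}{15000}\ge\frac{nr}{30000\,\Lambda}.\qquad∎$$

## 6 Conclusion and Future Work

Extending the median's guarantee from one box to $n$ boxes costs a factor of $(\log n)^{1/2+o(1)}$ in output size. The cause is one-to-one matching among overlapping windows. If only pairwise disjoint windows had to be matched, Ezra's weak nets would give $O(n\log\log n)$ boxes.

A gap of $\sqrt{\log\log n}$ remains between our bounds. We have not shown that the peeling step can be carried out in polynomial time. Our lower bound also concerns coordinate-wise certificates, and does not rule out smaller outputs when only a fixed IoU threshold must be certified.

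## Broader Impact

These results describe worst-case limits of black-box certification. The hard detector is artificial, the constants are large, and we report no experiments. The results should not be read as evidence about the safety of a deployed detector.

## A Proof of Lemma 1 – Nets for Large Unions

By (F2), there is a list $A$ of $M=O(m\log2m)$ points with at least $M/8$ entries in each relevant union. We may take $M>8m$. For bounded $m$ this list suffices, so assume that $m$ is large.

Replace each coordinate by its rank among the values occurring in $A$. Shrink every window to the bounding window of its entries of $A$. Put $t=\lceil\sqrt{\log M}\rceil$.

**Pieces and shadows.** On each of the first three axes, build a balanced binary tree of rank intervals. On the fourth, build a tree of depth at most $t$ with at most $2^t$ children per node. A *run* is a union of consecutive siblings in the fourth tree. Single nodes, including the root, count as runs.

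Split each side of a window at the lowest common ancestor of its endpoints. This divides the window into at most $2^3\cdot3=24$ *pieces*. Each of the first three sides of a piece is a prefix or suffix of a node. Its fourth side is either a run, or a prefix or suffix of a node.

If the fourth side is a run, the *shadow* of the piece is the piece itself. Otherwise, the shadow is obtained by enlarging the fourth side to the whole node.

The *copies* of a point are obtained by replacing its fourth coordinate with an endpoint of any node containing that coordinate. There are at most $2(t+1)$ copies, and they include the point itself. If a point lies in the shadow of a piece, then one of its copies lies in the piece.

**Light traces.** Put $m_0=\lceil m/\log M\rceil$ and $j=M/m_0=O(\log^2M)$. For $Y\subseteq A$, a *light trace* is the intersection of $Y$ with a piece whose shadow contains at most $j$ entries of $Y$. We claim that there are at most $m2^{O(t)}$ light traces.

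A *frame* is a product of three binary nodes and a run. Each point lies in $O(t4^t\log^3M)=2^{O(t)}$ frames. Every shadow is a frame intersected with an orthant in the first three coordinates. Summing (F3) over frames, the shadows therefore cut out at most $2^{O(t)}Mj^2$ subsets of $Y$ of size at most $j$. A piece is cut from its shadow by one threshold on the fourth coordinate, which contributes a further factor $O(j)$. The claim follows because $Mj^3/m=2^{O(t)}$.

**Two samples.** A *core* is the intersection of $A$ with a union of at most $m_0$ windows. There are at most $(M^8+1)^{m_0}=2^{O(m)}$ cores.

A *remainder* is a union of at most $24m$ light traces on $A\setminus C$, for some core $C$. By the bound $\sum_{i\le k}\binom Li\le(eL/k)^k$ for $k\le L$, there are $2^{O(tm)}$ remainders.

Fix a subset of $A$ of size at least $M/16$. By Chernoff's bound, it receives at most $m$ of $R\ge32m$ uniform draws with probability at most $e^{-R/128}$. A union bound gives two lists drawn from $A$:

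- $A_0$, of size $O(m)$, with more than $m$ entries in every core of size at least $M/16$;
- $A_1$, of size $O(tm)$, with more than $m$ entries in every remainder of size at least $M/16$.

Output $A_1$ together with all copies of all entries of $A_0$. This list has size $O(tm)$.

**Verification.** Split a relevant union $U$ into at most $24m$ pieces. Start with $C=\varnothing$. While the shadow of some piece has more than $j$ entries of $A$ outside $C$, add those entries to $C$. This takes at most $m_0$ steps, so the final set $C$ is a core.

If $|C|\ge M/16$, then more than $m$ entries of $A_0$ lie in shadows of pieces of $U$. Each supplies its own copy in $U$. Otherwise, $(A\cap U)\setminus C$ is a remainder of size at least $M/16$, and it contains more than $m$ entries of $A_1$. ∎

## B Proof of Lemma 2 – Avoiding Marked Rectangles

**Separation.** For $k=y-y'\ne0$, write $\xi_y-\xi_{y'}=k\sqrt2-j$ with $j$ an integer. We have $|2k^2-j^2|\ge1$ and $|k\sqrt2+j|\le2\sqrt2|k|+1\le4|k|$. Hence
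$$|\xi_y-\xi_{y'}|\,|y-y'|\ge1/4.\tag{3}$$

For each $i$, tile $[0,2)^2$ by half-open *$i$-cells* of size $\alpha_i\times\beta_i$. Group them into *$i$-blocks* of $8\times8$ cells. A rectangle of shape $i$ contains an $i$-cell, and meets at most three rows and three columns of cells.

No $i$-block meets two rectangles of shape $i$. Otherwise the left side of (3) would be at most $100\alpha_i\beta_iN=100/512<1/4$.

**A Riesz product.** Suppose an $i$-block meets a marked rectangle of shape $i$. Give four of its columns the sign $+1$, including those the rectangle meets, and give the others $-1$. Give four of its rows the sign $-1$, including those the rectangle meets, and give the others $+1$. On this block, let $f_i$ be the product of the two signs. On all other blocks, let $f_i=0$.

Then $f_i=-1$ on the marked rectangles of shape $i$, and $f_i=0$ on the unmarked ones. The product $\Pi=\prod_i(1+f_i)$ is nonnegative and vanishes on every marked rectangle. We claim that, for every $i$-cell $C$,
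$$\int_C\Pi=\int_C(1+f_i).\tag{4}$$

First remove the factors with $j>i$, in decreasing order of $j$. On each horizontal grid interval of length $8\alpha_j=\alpha_{j-1}$, the function $f_j$ has mean zero, while $\mathbf 1_C$ and the other remaining factors are constant. So removing $1+f_j$ does not change the integral. Then remove the factors with $j<i$ in increasing order, using vertical grid intervals of length $8\beta_j=\beta_{j+1}$. This proves (4).

Summing (4) over the $i$-cells shows that $\Pi/4$ is a probability density. By (4), each unmarked rectangle has probability at least $\alpha_i\beta_i/4=1/(2048N)$. A point drawn from this density therefore lies in at least $K/4096=r$ unmarked rectangles on average. Almost surely it lies in no marked one. ∎

## C Proof of Lemma 3 – The Code

**Regular stages.** We construct the rows $T_1,\dots,T_K$ in order. Let $V_k$ be the common kernel of the first $k$ rows. Call stage $k$ *regular* if $V_k$ has a basis $e_{k,1},\dots,e_{k,K-k}$ in which $e_{k,a}$ is supported on $[a,a+k]$ and is nonzero at both ends. Stage 0 is regular.

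At a regular stage, consider the first and last nonzero coefficients of a vector in this basis. They show that:

> (∗) The vectors of $V_k$ supported on $[a,a+k]$ are the multiples of $e_{k,a}$. No nonzero vector of $V_k$ is supported on $k$ consecutive positions.

We can therefore define a new row by making it vanish on vectors supported on $[1,k]$ and prescribing its values on the basis. If all the values $\theta_a=T_{k+1}e_{k,a}$ are nonzero, then stage $k+1$ is regular, with basis $e_{k,a}/\theta_a-e_{k,a+1}/\theta_{a+1}$.

**Construction.** We proceed according to $k\bmod4$.

- For $k\equiv0$, choose the $\theta_a$ independently and uniformly from $\mathbb F_q^*$.
- For $k\equiv1$, choose nonzero $\theta_1,\theta_2,\dots$ successively so that each new basis vector has equal entries at its two ends. Rescale the new vectors to make these entries $1$.
- For $k\equiv2$, define two rows at once, using fresh independent uniform values $\theta_a\in\mathbb F_q^*$:
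$$(T_{k+1}e_{k,a},\,T_{k+2}e_{k,a})=\begin{cases}(\theta_a,0)&a\equiv1\pmod3,\\(\theta_a,1)&a\equiv2\pmod3,\\(0,1)&a\equiv0\pmod3.\end{cases}$$

In the last case, any two consecutive pairs are linearly independent. Any three consecutive pairs thus satisfy a linear relation whose first and last coefficients are nonzero. The corresponding combinations of basis vectors show that stage $k+2$ is regular.

Let $S$ consist of the sites
$$s=(a,\ K+1-a-k,\ k+2),\qquad k=2,6,10,\dots,\quad a=3,6,9,\dots,\quad a+k\le K.$$
There are $(1+o(1))K^2/24$ of them. Part (a) follows from (∗), with $e_s=e_{k,a}$.

**Few coincidences.** Subtracting the readings of a vector from $w$ affects neither reaching nor passing. So we may assume $w^Y=0$, which leaves $q^{2K}$ triples. Fix one.

For even $k<K$ and $0\le a\le K-k$, property (∗) gives a unique vector $g_{k,a}$ that

- agrees with $w^X$ in its first $a$ positions,
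- vanishes after position $a+k$, and
- satisfies $T_ig_{k,a}=w^Z_i$ for all $i\le k$.

Again by (∗), $g_{k,a}-g_{k,a-1}=\lambda_{k,a}e_{k,a}$ for scalars determined by the first $k$ rows. Since $g_{k,0}$ is supported on $[1,k]$,
$$T_{k+1}g_{k,a}=\sum_{a'\le a}\lambda_{k,a'}\,T_{k+1}e_{k,a'}.\tag{5}$$

Call $(k,a)$ a *hit* if the value $T_{k+1}e_{k,a}$ was chosen at random, $\lambda_{k,a}\ne0$, and $T_{k+1}g_{k,a}=w^Z_{k+1}$.

Reveal the random values in order of $k$ and then $a$. By (5), each pair is a hit with conditional probability at most $1/(q-1)$. Since $q-1\ge K^2$, the probability of at least $5K$ hits is at most
$$\binom{K^2}{5K}(q-1)^{-5K}\le\Big(\frac K{q-1}\Big)^{5K}\le(q-1)^{-5K/2}<q^{-2K}.$$
Fix $T$ so that every $w$ has fewer than $5K$ hits.

**Vectors close to $w$.** For a vector $v$, let $L_D$ be the length of the longest common prefix of $v^D$ and $w^D$. Put
$$\Delta=K-L_X-L_Y,\qquad\Delta_\pm=\max(\pm\Delta,0).$$
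By definition, $v=g_{k,a}$ exactly when $L_X\ge a$, $L_Y\ge K-a-k$ and $L_Z\ge k$.

Let $\rho(v)$ count the multiples $k$ of 4 with $\Delta_+\le k<L_Z$. For each such $k$, we have $v=g_{k,a}$ for some $a$, for instance $a=\min(L_X,K-k)$. The least such $a$ is either zero or gives a hit. Distinct pairs $(v,k)$ give distinct pairs $(k,a)$.

Also, if $\Delta<0$, then $v=g_{0,a}$ for exactly $1+\Delta_-$ of the $K+1$ values of $a$. These two observations give
$$\sum_v\rho(v)\le6K,\qquad\sum_v\Delta_-(v)\le K.\tag{6}$$

**Counting sites.** Suppose $w$ reaches, but does not pass, the site $s$ with parameters $(k,a)$. Put $v=g_{k,a-1}$. By (∗), a vector witnessing that $s$ is reached differs from $v$ by a multiple of $e_{k,a}$. As $T_{k+1}e_{k,a}=0$, we obtain $T_{k+1}v=w^Z_{k+1}$.

If $\lambda_{k,a-1}\ne0$, then $(k,a-1)$ is a hit. If $\lambda_{k,a-1}=0$ and $\lambda_{k,a-2}\ne0$, then $(k,a-2)$ is a hit. These cases account for at most $5K$ sites.

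In the remaining case $v=g_{k,a-3}$, and we charge $s$ to $v$. Here
$$L_X\ge a-1,\qquad L_Y\ge K-a-k+3,\qquad L_Z\ge k+1.$$
Thus $\Delta_+\le k-2<L_Z$, and so $\rho(v)\ge1$.

The triple $(L_X+1,L_Y+1,L_Z+1)-s$ is nonnegative and has sum $L_Z-\Delta$. Its second entry is positive. Its first or third entry is zero, because $s$ is not passed. Hence at most $2(L_Z-\Delta)$ sites are charged to $v$. Finally,
$$L_Z-\Delta\le4\rho(v)+3+\Delta_-\le7\rho(v)+\Delta_-.$$
By (6), the total number of sites is at most $5K+2(42K+K)=91K$. ∎

## D Proof of Lemma 4 – Few Dishonest Entries

The first assertion holds because a stem determines its fiber. For the second, let $S'\subseteq S$ be the set of sites at which the output enters a fiber. We discard three kinds of sites from $S'$.

**Words 1 and 2.** Discard the sites with the largest value of $s_X$ in $S'$. There are at most $K$ of them. At any other site $s\in S'$, words 1 and 2 carry the same digits and shapes through position $s_X$, since both prefixes belong to the stem at a site with larger $s_X$.

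**Digits.** Let $w$ consist of the digit strings of words 1, 3 and 4. It reaches every site in $S'$. Discard the sites that it does not pass. By Lemma 3(b), there are at most $91K$ of them.

**Shapes.** Fix distinct $c,c'\in\{1,3,4\}$. Discard $s\in S'$ if words $c$ and $c'$ list different shapes for some site $s'$ with $s'_c\le s_c$ and $s'_{c'}\le s_{c'}$.

For such an $s$, no site of $S'$ strictly exceeds $s$ in both coordinates $c$ and $c'$, since its stem would contain both conflicting shapes. Two coordinates determine a site. So the sites discarded for this pair have distinct values of $s_c-s_{c'}$, and there are fewer than $2K$ of them. The three pairs account for at most $6K$ sites.

**The remaining sites.** We have discarded at most $98K$ sites. Let $s$ be any other site of $S'$, and let $v$ witness that $w$ passes $s$.

For each $s'\in S$, some $c\in\{1,3,4\}$ satisfies $s'_c\le s_c$. All such words $c$ list the same shape for $s'$; call it $\iota_{s'}$. The point $(v,\iota)$ agrees with the output through position $s_c$ in words 1, 3 and 4, and hence also in word 2. It has the same stem as the output, so it belongs to the fiber entered at $s$. The output therefore enters that fiber honestly. ∎
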